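\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\VX}{\mathcal{X}}
\newcommand{\VY}{\mathcal{Y}}
\newcommand{\VZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}{\Large A removal lemma for Markov triangles}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mutual information is weakly functorial precisely on Markov triangles. We ask how far from a Markov triangle a triple $(X,Y,Z)$ of finite random variables can be if weak functoriality fails on it by at most $\delta\leq 1$ bits and $Y$ takes at most $m\geq2$ values. In total variation the worst case is of order $\min\{1,\sqrt{m\delta}\}$, with no restriction on the other two alphabets. For Markov chains, the worst Rokhlin distance to a Markov triangle with the same middle variable is $\min\{\log(1+m\delta),\frac12\log m\}$, up to an additive error of $\log\log m+5$. If the middle variable may also be changed, this expression is an upper bound up to a constant, and each of its two terms is optimal to first order in a suitable regime. As a consequence we bound the failure of the conditional Ingleton inequality of Kaced and Romashchenko along Markov chains.
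\end{abstract}

\tableofcontents

\section{Introduction}

When an identity between information measures singles out a class of distributions, one would like to know whether an approximate identity forces closeness to that class. For classical Markov chains it does: by Pinsker's inequality, a triple with small conditional mutual information is close to a Markov chain in total variation, whatever the sizes of the alphabets. For quantum Markov chains the situation is much less robust \cite{ILW}. Recently Matveev and Romashchenko \cite{MR} and Csirmaz \cite{Csirmaz} have studied the related question of how badly Ingleton's inequality can fail under approximate conditional independence.

Here we consider \emph{Markov triangles}, which Fullwood \cite{Fullwood} introduced, following his work with Parzygnat \cite{FP}, in order to characterize mutual information. They are exactly the triples on which the \emph{defect}
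\[
\delta(X,Y,Z)=\I(X,Z)-\I(X,Y)-\I(Y,Z)+\I(Y,Y)
\]
vanishes, and this vanishing is the axiom of weak functoriality in \cite{Fullwood}. Must a triple with small defect be close to a Markov triangle? The closest earlier work we know is that of Kaced and Romashchenko \cite{KR}. In the present language, they proved that Ingleton's inequality holds when three of its four variables form a Markov triangle, and that this implication is not robust. Their example rules out a bound on the entropic distance that is linear in the defect. We know of no earlier result which turns an approximate Markov triangle into an exact one, or which says how small the defect has to be.

Our main result is Theorem~\ref{main}. For triples with $|\VY|\leq m$ and defect at most $\delta$, where $m\geq2$ and $0<\delta\leq1$, it gives the following answers.
\begin{enumerate}
\item \underline{\textbf{Total Variation}}: Every such triple is within $4\sqrt{m\delta}$ of a Markov triangle. For $m\delta\leq 1$ this is optimal up to a constant factor, so the threshold for stability is $\delta\asymp 1/m$.
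\item \underline{\textbf{Changing the Ends}}: Suppose the triple is a Markov chain, and measure changes by the Rokhlin distance. In the worst case, making it a Markov triangle by changing only $X$ and $Z$ costs
\[
\min\{\log(1+m\delta),\tfrac12\log m\}
\]
bits, up to an additive error of $\log\log m+5$.
\item \underline{\textbf{Changing All Three Variables}}: For Markov chains the cost is then at most the same expression plus $8$, and it tends to zero with $m\delta$. The term $\frac12\log m$ is optimal up to an additive constant when $\delta$ is fixed.
\item \underline{\textbf{Optimality for Large Alphabets}}: With all three variables free, the term $\log(1+m\delta)$ is optimal to first order among bounds which depend only on $m\delta$.
\end{enumerate}

None of these bounds involves the alphabets of $X$ and $Z$. The Markov hypothesis in the last three items cannot be dropped (Proposition~\ref{needMarkov}). One case is left incomplete: when all three variables may change and $\delta=m^{-\gamma}$ with $0<\gamma<1$, we determine the leading term of the cost only up to a factor of at most two.

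The upper bounds rest on the observation that, along a Markov chain, the pairs $(x,z)$ at which one value of $Y$ is more likely than another form a staircase. We combine this with graph colouring, which has been used for zero-error decoding since Witsenhausen \cite{Witsenhausen}\cite{AO}. The lower bounds for the Rokhlin distance use a variant of the inequalities of \cite{KR}\cite{KRV}, and item 4 also uses the generalized von Neumann inequality of Green and Tao \cite{GT}\cite{GW}.

\section{Markov Triangles}

Logarithms are to base $2$, random variables are finite, and identities between random variables hold almost surely. The alphabets $\VX,\VY,\VZ$ of $X,Y,Z$ consist of the values of positive probability. We write $P(x,y,z)$, $P(z|y)$ and so on for joint and conditional probabilities, and $\I(X,Z|Y)$ for conditional mutual information. Standard facts about entropy may be found in \cite{CT}.

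\begin{definition}
Let $(X,Y,Z)$ be a triple of random variables.
\begin{itemize}
\item It is a \define{Markov chain} if $P(x,y,z)=P(x,y)P(z|y)$ for all $x,y,z$.
\item It is a \define{Markov triangle} \cite{Fullwood} if some $h:\VZ\times\VX\to\VY$ satisfies $P(z|x)=P(z|h(z,x))\,P(h(z,x)|x)$ for all $z,x$. Here the two factors on the right are the conditional probabilities of $Z$ given $Y$ and of $Y$ given $X$.
\item Its \define{error} $\eps(X,Y,Z)$ is the least value of $P(f(X,Z)\neq Y)$ over all functions $f$.
\end{itemize}
\end{definition}

For Markov chains, item ii below is contained in \cite{FP}.

\begin{proposition}\label{basic}
The following statements hold for every triple.
\begin{enumerate}[i.]
\item The defect is given by
\begin{align*}
\delta(X,Y,Z)&=\I(X,Z|Y)+H(Y|X,Z)\\
&=\I(X,Z)+H(Y|X)+H(Y|Z)-H(Y).
\end{align*}
\item The triple is a Markov triangle if and only if it is a Markov chain in which $Y$ is a function of $(X,Z)$, that is, if and only if its defect is zero.
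\item $\eps(X,Y,Z)\leq H(Y|X,Z)\leq\delta(X,Y,Z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[i.]
\item Each expression equals $H(X,Y)+H(Y,Z)-H(X,Z)-H(Y)$.
\item Suppose $h$ is as in the definition. For every $x$,
\[
1=\sum_z P(z|h(z,x))P(h(z,x)|x)\leq\sum_{z,y}P(z|y)P(y|x)=1.
\]
Hence $P(z|y)P(y|x)=0$, and so $P(x,y,z)=0$, whenever $y\neq h(z,x)$. For $y=h(z,x)$ it follows that $P(x,y,z)=P(x,z)=P(x,y)P(z|y)$. Thus the triple is a Markov chain with $Y=h(Z,X)$. Conversely, for such a chain $P(x,z)=P(x,h(z,x),z)$, which is the defining identity. The last equivalence follows from item i.
\item A distribution whose largest mass is $p$ has entropy at least $-\log p\geq1-p$. Apply this to the distribution of $Y$ given $(X,Z)=(x,z)$ and average.\qedhere
\end{enumerate}
\end{proof}

\section{Distances}

\begin{definition}
Let $(X,Y,Z)$ be a triple with joint distribution $P$.
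\begin{itemize}
\item $\tau(X,Y,Z)$ is the infimum of the total variation distances $\max_E|P(E)-Q(E)|$, where $Q$ is the joint distribution of a Markov triangle on any finite alphabets.
\item The \define{Rokhlin distance} is $d(X,X')=H(X|X')+H(X'|X)$.
\item A \define{repair} of $(X,Y,Z)$ is a Markov triangle $(X',Y',Z')$ defined jointly with it, on a larger sample space if need be. Its \define{cost} is $d(X,X')+d(Y,Y')+d(Z,Z')$.
\item $\Delta(X,Y,Z)$ is the infimum of the costs of all repairs, and $\Delta_0(X,Y,Z)$ is the infimum over repairs with $Y'=Y$. Thus $\Delta\leq\Delta_0$.
\end{itemize}
We write $\tau^*(m,\delta)$ for the supremum of $\tau$ over all triples with $|\VY|\leq m$ and defect at most $\delta$. We write $\Delta^*(m,\delta)$ and $\Delta_0^*(m,\delta)$ for the suprema of $\Delta$ and $\Delta_0$ over the \emph{Markov chains} among these triples.
\end{definition}

The restriction to Markov chains is necessary even when $m=1$.

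\begin{proposition}\label{needMarkov}
For all $\delta,K>0$ there is a triple with $Y$ constant, defect at most $\delta$, and $\Delta\geq K$.
\end{proposition}

\begin{proof}
Wyner's common information $C(A,B)$ is the minimum of $\I((A,B),T)$ over Markov chains $(A,T,B)$. We use three facts from \cite{Wyner}.
\begin{itemize}
\item The minimum is attained with $T$ taking at most $|\mathcal A||\mathcal B|$ values. By compactness, $C$ is therefore lower semicontinuous in the joint distribution.
\item $C$ is additive over independent copies of a pair.
\item Fair bits with correlation $c\in(0,1)$ have $\I=\phi(c)$ and $C=2\phi(\sqrt c)-\phi(c)$, where $\phi(c)=1-H(\frac{1+c}2,\frac{1-c}2)$.
\end{itemize}
Since $\phi(c)\sim c^2/(2\ln2)$ as $c\to0$, taking $\lfloor\delta/\phi(c)\rfloor$ copies with $c$ small gives a pair with $\I(A,B)\leq\delta$ and $C(A,B)>K$. Label its values so that $A,B\in\{1,\dots,r\}$.

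Given $(A,B)$, let $R$ and $S$ be independent and uniform on sets of sizes $N^A$ and $N^B$. Put $X=(A,R)$ and $Z=(B,S)$, and let $Y$ be constant. The defect is $\I(A,B)\leq\delta$.

Suppose there are repairs of cost less than $K$ for arbitrarily large $N$. Writing $\iota(X)=-\log P(X)$, we have
\[
\iota(X)-\iota(X')=\log P(X'|X)-\log P(X|X'),
\]
so $\E|\iota(X)-\iota(X')|\leq d(X,X')<K$. Also $\iota(X)=A\log N+O(1)$. Hence the element $\hat A$ of $\{1,\dots,r\}$ nearest to $\iota(X')/\log N$ equals $A$ with probability tending to $1$. Define $\hat B$ from $Z'$ in the same way. Then $(\hat A,Y',\hat B)$ is a Markov chain, so $C(\hat A,\hat B)\leq H(Y')<K$. Letting $N\to\infty$ gives $C(A,B)\leq K$, a contradiction.
\end{proof}

\section{Repairs}

Until Proposition~\ref{tv}, $(X,Y,Z)$ is a Markov chain with $|\VY|\leq m$ and error $\eps$. We fix a total order on $\VY$.

\begin{definition}
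For $u\neq v$ in $\VY$, we say that $v$ \define{beats} $u$ at $(x,z)$ if $P(x,v,z)>P(x,u,z)$, or if these numbers are equal and $v<u$. When $P(x,u)>0$, we put
\begin{align*}
K_{uv}(x)&=\{z: P(z|u)>0\text{ and $v$ beats $u$ at }(x,z)\},\\
K_u(x)&=\bigcup_{v\neq u}K_{uv}(x),
\end{align*}
and we call $\rho(x,u)=P(Z\in K_u(x)\,|\,Y=u)$ the \define{risk} of $(x,u)$.
\end{definition}

At each $(x,z)$ exactly one value is unbeaten, and it is an optimal guess for $Y$. Since $X$ and $Z$ are independent given $Y$, it follows that
\begin{equation}\label{risk}
\E\,\rho(X,Y)=\eps.
\end{equation}

\begin{lemma}[Staircase Lemma]\label{stair}
Let $u\neq v$, and let $A$ be a set of values $x$ with $P(x,u)>0$ and $\rho(x,u)\leq\theta$. Then
\[
P\Big(Z\in\bigcup_{x\in A}K_{uv}(x)\,\Big|\,Y=u\Big)\leq\theta.
\]
\end{lemma}

\begin{proof}
By the Markov property, $K_{uv}(x)$ consists of the $z$ with $P(z|u)>0$ and
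\[
\frac{P(x,v)}{P(x,u)}\cdot\frac{P(z|v)}{P(z|u)}>1,
\]
where $>$ is replaced by $\geq$ if $v<u$. These sets increase with $P(x,v)/P(x,u)$. If $A$ is nonempty, their union is therefore a single set $K_{uv}(x)\subseteq K_u(x)$ with $x\in A$.
\end{proof}

\begin{proposition}\label{delete}
Let $a=\min\{|\VX|,|\VY|,|\VZ|\}$. Then $\tau(X,Y,Z)\leq2\sqrt{a\eps}$.
\end{proposition}

\begin{proof}
We may assume $0<2\sqrt{a\eps}<1$. Exchanging $X$ and $Z$ if necessary, we may also assume that $a$ is $|\VX|$ or $|\VY|$. Put $\theta=\sqrt{\eps/a}$ and
\[
A_u=\{x:P(x,u)>0,\ \rho(x,u)\leq\theta\},\qquad B_u=\VZ\setminus\bigcup_{x\in A_u}K_u(x).
\]
By \eqref{risk}, $P(X\notin A_Y)\leq\eps/\theta$. The complement of $B_u$ is a union of at most $|\VX|$ sets $K_u(x)$, each of probability at most $\theta$ given $Y=u$. Grouping by $v$ instead, Lemma~\ref{stair} shows that it is a union of fewer than $|\VY|$ sets with the same bound. Thus the event $G=\{X\in A_Y,\ Z\in B_Y\}$ fails with probability at most $\eps/\theta+a\theta=2\sqrt{a\eps}$.

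The distribution $P(\,\cdot\,|G)$ is a function of $(x,y)$ times a function of $(y,z)$, so it is a Markov chain. On $G$ the value $Y$ is unbeaten at $(X,Z)$, so it is a function of $(X,Z)$. Hence $P(\,\cdot\,|G)$ is a Markov triangle, and its distance from $P$ is $1-P(G)$.
\end{proof}

When $m\eps$ is large we attach labels to the outcomes rather than delete them. The following colouring lemma is folklore.

\begin{lemma}\label{colour}
The vertices of a finite loopless directed graph can be given colours $c(u)\in\{0,1,2,\dots\}$ so that the ends of every arc have different colours and $c(u)$ is at most twice the out-degree of $u$.
\end{lemma}

\begin{proof}
Some vertex $u$ has in-degree at most its out-degree $n$. Colour the other vertices by induction. Since $u$ has at most $2n$ neighbours, one of $0,\dots,2n$ is still available for it.
\end{proof}

\begin{lemma}\label{labels}
Let $\theta>0$ and $j(x,u)=\lfloor\rho(x,u)/\theta\rfloor$. For each $i\geq0$ there is a function $c_i:\VY\times\VZ\to\{0,1,2,\dots\}$ with the following properties.
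\begin{enumerate}[i.]
\item $\E[c_i(u,Z)\,|\,Y=u]\leq2m(i+1)\theta$ for all $u$.
\item If $u\neq v$, both $P(x,u,z)$ and $P(x,v,z)$ are positive, and $j(x,u)=j(x,v)=i$, then $c_i(u,z)\neq c_i(v,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $z$, draw an arc $u\to v$ on $\VY$ if $z\in K_{uv}(x)$ for some $x$ with $P(x,u)>0$ and $j(x,u)=i$. Let $c_i(\,\cdot\,,z)$ be the colouring given by Lemma~\ref{colour}. Given $Y=u$, each arc out of $u$ is present in the graph of $Z$ with probability at most $(i+1)\theta$, by Lemma~\ref{stair}. This proves item i. In item ii one of $u,v$ beats the other at $(x,z)$, so they are joined by an arc.
\end{proof}

Recall that a random variable with values in $\{0,1,2,\dots\}$ and mean at most $t$ has entropy at most
\[
g(t)=(1+t)\log(1+t)-t\log t.
\]
The function $g$ is increasing, $g(t)\to0$ as $t\to0$, $g(1)=2$, and $g(t)\leq\log(1+t)+\log e$.

\begin{proposition}\label{upper}
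The following bounds hold for every $\theta>0$.
\begin{enumerate}[i.]
\item $\Delta(X,Y,Z)\leq2g(\eps/\theta)+g(2m(\eps+\theta))$.
\item $\Delta_0(X,Y,Z)\leq1+(\eps/\theta)\log m+g(2m\theta)$.
\item $\Delta_0(X,Y,Z)\leq\frac12\big(H(Y)+\delta(X,Y,Z)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J=j(X,Y)$, so that $\E J\leq\eps/\theta$ by \eqref{risk}.
\begin{enumerate}[i.]
\item Put $V=c_J(Y,Z)$ and
\[
X'=X,\qquad Y'=(Y,J),\qquad Z'=(Z,J,V).
\]
As $J$ is a function of $(X,Y)$, the variables $X$ and $Z$ are independent given $Y'$. As $Z'$ is a function of $(Y',Z)$, the new triple is a Markov chain. By item ii of Lemma~\ref{labels}, $Y$ is the only $u$ with $P(X,u,Z)>0$, $j(X,u)=J$ and $c_J(u,Z)=V$. The new triple is therefore a Markov triangle, and its cost is at most $2H(J)+H(V)$. Since $J$ and $Z$ are independent given $Y$, item i of Lemma~\ref{labels} gives $\E V\leq2m\theta\,\E(J+1)\leq2m(\eps+\theta)$.
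\item Let $U=Y$ if $J\geq1$, and let $U$ be a new symbol $*$ otherwise. Put $V=c_0(Y,Z)$, $X'=(X,U)$ and $Z'=(Z,V)$. Then $(X',Y,Z')$ is a Markov chain. If $U\neq*$ then $U$ determines $Y$, and if $U=*$ then $(X,Z,V)$ does, by Lemma~\ref{labels} with $i=0$. Finally $H(U)\leq1+P(J\geq1)\log m$ and $\E V\leq2m\theta$.
\item Replacing $X$ by $(X,Y)$ is a repair of cost $H(Y|X)$, and replacing $Z$ by $(Z,Y)$ is a repair of cost $H(Y|Z)$. By Proposition~\ref{basic}, these two costs add up to at most $H(Y)+\delta(X,Y,Z)$.\qedhere
\end{enumerate}
\end{proof}

In total variation the Markov hypothesis can be removed.

\begin{proposition}\label{tv}
Every triple satisfies $\tau(X,Y,Z)\leq4\sqrt{a\,\delta(X,Y,Z)}$, where $a$ is the size of the smallest of its three alphabets.
\end{proposition}

\begin{proof}
Write $\delta=\delta(X,Y,Z)$, and let $\tilde P(x,y,z)=P(x,y)P(z|y)$. The relative entropy of $P$ with respect to $\tilde P$ is $\I(X,Z|Y)$. The standard comparisons with the Hellinger distance give
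\[
\max_E|P(E)-\tilde P(E)|\leq\big\|\sqrt P-\sqrt{\tilde P}\big\|_2\leq\sqrt{\I(X,Z|Y)}\leq\sqrt\delta.
\]
Let $E$ be the event that the best guess for $Y$ under $P$ is wrong. By the triangle inequality in $\ell^2(E)$ and Proposition~\ref{basic},
\[
\tilde P(E)\leq\Big(\sqrt{H(Y|X,Z)}+\sqrt{\I(X,Z|Y)}\Big)^2\leq2\delta.
\]
Applying Proposition~\ref{delete} to $\tilde P$ yields $\tau\leq\sqrt\delta+2\sqrt{2a\delta}\leq4\sqrt{a\delta}$.
\end{proof}

\section{Obstructions}

The first inequality in the proof below is essentially that of Kaced, Romashchenko and Vereshchagin \cite{KR}\cite{KRV}. We need a form with two auxiliary variables which also accounts for the cost of a repair.

\begin{lemma}\label{witness}
Let $(X',Y',Z')$ be a repair of $(X,Y,Z)$. Suppose $W_1,W_2$ are random variables such that $(Y',W_1)$ and $(Y',W_2)$ have the same distribution. Then the cost of the repair is at least
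\[
H(Y|X,W_1)+H(Y|Z,W_2)-H(Y|W_1).
\]
\end{lemma}

\begin{proof}
For a random variable $T$, put $\Gamma(T)=H(T|X',W_1)+H(T|Z',W_2)-H(T|W_1)$. We first show that $\Gamma(Y')\leq0$. Consider the distribution
\begin{align*}
R(w,x,y,z)=P(W_1=w,Y'=y)\,&P(X'=x|Y'=y,W_1=w)\\
\times\,&P(Z'=z|Y'=y,W_2=w).
\end{align*}
Its $(w,x,y)$-marginal is the distribution of $(W_1,X',Y')$, and its $(w,y,z)$-marginal is that of $(W_2,Y',Z')$. If $R(w,x,y,z)>0$, then $(x,y)$ is a possible value of $(X',Y')$ and $(y,z)$ is a possible value of $(Y',Z')$. By the Markov property $(x,y,z)$ is a possible value of $(X',Y',Z')$, so $y$ is determined by $(x,z)$. Hence each $R(\,\cdot\,|w)$ is a Markov triangle. By Proposition~\ref{basic}, in a Markov triangle the conditional entropies of the middle variable given each end add up to at most its entropy. Averaging over $w$ gives $\Gamma(Y')\leq0$.

Next, the chain rule gives
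\begin{align*}
\Gamma(Y,Y')-\Gamma(Y)&\geq-H(Y'|Y,W_1)\geq-H(Y'|Y),\\
\Gamma(Y,Y')-\Gamma(Y')&\leq H(Y|Y',Z',W_2)\leq H(Y|Y').
\end{align*}
Thus $\Gamma(Y)\leq d(Y,Y')$. To finish, use $H(Y|X,W_1)\leq H(Y|X',W_1)+H(X'|X)$ and the corresponding inequality for $Z$.
\end{proof}

\begin{proposition}[Random Lists]\label{lists}
Let $m\geq2$, $1\leq s\leq m$ and $0<\eta\leq1$, and let $Y$ be uniform on $\{1,\dots,m\}$. Given $Y$, let $X$ and $Z$ be independent. Each of them is a uniformly random $s$-element set containing $Y$ with probability $\eta$, and is $\{Y\}$ otherwise.
\begin{enumerate}[i.]
\item The defect is at most $\eta^2(s-1)^2/(m-1)$.
\item If $s=2$, then $\tau\geq\eta/4$.
\item If $\eta=1$ and $W=X\cup Z$, then
\[
\Delta\geq H(Y|X,W)+H(Y|Z,W)-H(Y|W)>\log s-1.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[i.]
\item The defect is $H(Y|X,Z)\leq\E\log|X\cap Z|\leq\E(|X\cap Z|-1)$. Each of the $m-1$ points other than $Y$ lies in $X\cap Z$ with probability $\eta^2(s-1)^2/(m-1)^2$.
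\item Let $Q$ be the distribution of a Markov triangle, and let $e=\{u,v\}$ with $u\neq v$. One of the four events
\[
\{X=e,Y=u\},\ \{X=e,Y=v\},\ \{Z=e,Y=u\},\ \{Z=e,Y=v\}
\]
is $Q$-null, since otherwise $Q(e,u,e)$ and $Q(e,v,e)$ would both be positive. Each has $P$-probability $\eta/(m(m-1))$. Choose one null event for each $e$; their $P$-probabilities add up to $\eta/2$. The chosen events involving $X$ are pairwise disjoint, as are those involving $Z$. So one of these two unions is a $Q$-null event of $P$-probability at least $\eta/4$.
\item The first inequality is Lemma~\ref{witness} with $W_1=W_2=W$. Permuting the elements of $X$ changes neither $X$ nor $W$, so $Y$ is uniform on $X$ given $(X,W)$. Hence $H(Y|X,W)=\log s$, and likewise $H(Y|Z,W)=\log s$. On the other hand $H(Y|W)\leq\log(2s-1)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}[Random Lines]\label{lines}
Let $q$ be a prime and $2\leq s\leq q$. There is a Markov chain with $|\VY|=sq$, defect $(\log s)/q$, and $\Delta_0\geq\log s$.
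\end{proposition}

\begin{proof}
Fix $S\subseteq\F_q$ with $|S|=s$, and let $Y$ be uniform on $S\times\F_q$. Given $Y$, let $X$ and $Z$ be chosen independently and uniformly from the $q$ sets of the form $\{(i,bi+c):i\in S\}$ which contain $Y$. If $X\neq Z$, they meet only in $Y$. With probability $1/q$ they coincide, and then $Y$ is uniform on $X$. This gives the defect. Since $(Y,X)$ and $(Y,Z)$ have the same distribution, Lemma~\ref{witness} applies with $W_1=X$ and $W_2=Z$ to every repair with $Y'=Y$. It bounds the cost below by $H(Y|Z)=\log s$.
\end{proof}

\section{Removal Theorem}

\begin{theorem}[Removal Lemma for Markov Triangles]\label{main}
In items 1--3, let $m\geq2$ and $0<\delta\leq1$.
\begin{enumerate}
\item For arbitrary triples,
\[
\tfrac14\min\big\{1,\sqrt{(m-1)\delta}\big\}\leq\tau^*(m,\delta)\leq4\sqrt{m\delta}.
\]
\item For Markov chains with the middle variable held fixed,
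\[
\Big|\Delta_0^*(m,\delta)-\min\big\{\log(1+m\delta),\tfrac12\log m\big\}\Big|\leq\log\log m+5.
\]
\item For Markov chains with all three variables free,
\[
\tfrac12\log(m\delta)-\tfrac32\leq\Delta^*(m,\delta)\leq\min\big\{\log(1+m\delta)+8,\ \tfrac12\log m+\tfrac12\big\}.
\]
If $m\delta\leq1$, then also $\Delta^*(m,\delta)\leq3g(4\sqrt{m\delta})$.
\item As $t\to\infty$,
\[
\limsup_{m\to\infty}\Delta^*(m,t/m)=\log t+O(\log\log t).
\]
\end{enumerate}
\end{theorem}

Item 4 requires two more lemmas. The proof of Proposition~\ref{lines} breaks down once $Y'$ may record something about $X$ and $Z$, since $(Y',X)$ and $(Y',Z)$ need no longer have the same distribution. We therefore give each end many lines through $Y$, so that a few bits say little about a typical one. A pseudorandom colouring prevents the two spans from meeting anywhere except along these lines.

Fix a prime $q$, and put $\Lambda=\lceil1+\log q\rceil$ and $k=\Lambda^3$. A \emph{direction} is a one-dimensional subspace of $\F_q^n$. The symbol $o(1)$ refers to $n\to\infty$ with $q$ fixed.

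\begin{definition}
Suppose each direction is coloured white, red or blue. A \define{red frame} is a $k$-tuple of linearly independent white directions such that every other direction in their span is red. A \define{blue frame} is defined likewise. We write $\sigma$ for the uniform distribution on the white directions.
\end{definition}

\begin{lemma}\label{frames}
For all large $n$ the directions can be coloured so that frames of both colours exist and the following statements hold. Let $(L_1,\dots,L_k)$ and $(M_1,\dots,M_k)$ be independent uniformly random red and blue frames.
\begin{enumerate}[i.]
\item Uniformly over all $[0,1]$-valued functions $f_1,\dots,f_k$ on the directions,
\[
\E\prod_if_i(L_i)=\prod_i\E_\sigma f_i+o(1),
\]
and the same holds for the $M_i$.
\item $P(L_i=M_j)\leq4q^{1-n}$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $F:\F_q^n\to[-1,1]$, the Gowers norm is defined by
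\[
\|F\|_{U^r}^{2^r}=\E_{x,h_1,\dots,h_r}\prod_{\omega\in\{0,1\}^r}F\Big(x+\sum_i\omega_ih_i\Big).
\]
We use the generalized von Neumann inequality \cite{GT}\cite{GW} in the following form. If $\psi_1,\dots,\psi_N$ are $N\geq3$ pairwise non-proportional nonzero linear forms in $k$ variables over $\F_q$, and $F_1,\dots,F_N:\F_q^n\to[-1,1]$, then
\begin{equation}\label{gvn}
\Big|\E_{v\in(\F_q^n)^k}\prod_{i=1}^NF_i(\psi_i(v))\Big|\leq\min_i\|F_i\|_{U^{N-1}}.
\end{equation}
We take $N=(q^k-1)/(q-1)$, with one form from each proportionality class, the first $k$ being the coordinates $v_1,\dots,v_k$.

Colour the directions independently and uniformly at random. Regard functions of directions as functions on $\F_q^n$ which vanish at $0$. With probability $1-o(1)$, the vertices of a random parallelepiped of dimension $N-1$ span distinct directions. So for each colour $c$ the expectation of $\|1_c-\frac13\|_{U^{N-1}}^{2^{N-1}}$ is $o(1)$. Fix colourings for which all three norms are $o(1)$. In particular, each colour has density $\frac13+o(1)$.

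Using \eqref{gvn} to replace the red factors by $\frac13$ one at a time, we obtain, uniformly in the $f_i$,
\[
\E_v\prod_{i\leq k}(f_i1_{\rm white})(v_i)\prod_{i>k}1_{\rm red}(\psi_i(v))=3^{-N}\prod_{i\leq k}\E_\sigma f_i+o(1).
\]
A nonzero term on the left has every $\psi_i(v)\neq0$, so the $v_i$ are linearly independent and span a red frame. Every red frame arises from the same number of tuples $v$. Taking all $f_i=1$ shows that red frames form a proportion $3^{-N}+o(1)$ of all $k$-tuples of directions. Dividing by this case gives item i. The argument for blue is the same.

Since this proportion is bounded below, the densities of $L_i$ and $M_j$ with respect to $\sigma$ are bounded independently of $n$. By item i they tend to $1$ in $L^1(\sigma)$. Hence $P(L_i=M_j)$ is $1+o(1)$ divided by the number of white directions, which is $(1+o(1))q^n/(3(q-1))$. This gives item ii.
\end{proof}

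\begin{lemma}\label{robust}
For every prime $q$ and all large $n$, there is a Markov chain with $|\VY|=q^n$, defect at most $4\Lambda^7q^{1-n}$, and $\Delta\geq\log q-3$.
\end{lemma}

\begin{proof}
Let $L=(L_1,\dots,L_k)$ and $M=(M_1,\dots,M_k)$ be as in Lemma~\ref{frames}, with spans $A$ and $B$. Let $Y$ be uniform on $\F_q^n$ and independent of both frames, and put
\[
X=(L,\,Y+A),\qquad Z=(M,\,Y+B).
\]
Then $(X,Y,Z)$ is a Markov chain, and its defect is $\E\dim(A\cap B)\cdot\log q$. A direction in $A\cap B$ can be neither red nor blue, so it is one of the $L_i$ and also one of the $M_j$. Thus the defect is at most $4k^2q^{1-n}\log q\leq4\Lambda^7q^{1-n}$.

Now let $(X',Y',Z')$ be a repair. We may assume that its cost is at most $\log q$, so that $H(Y'|Y)\leq\log q$. Put $T=(Y,Y')$, and let $I$ be uniform on $\{1,\dots,k\}$ and independent of everything else.

\underline{Step 1}: We show that the distribution of $(T,L_I)$ is within $1/\Lambda$ of $P_T\times\sigma$ in total variation. For each value $t$ of $T$, let $S_t$ be the set of directions $\ell$ with $P(L_I=\ell\,|\,T=t)>\sigma(\ell)$, and put
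\[
F_t(L)=\frac1k\sum_{i=1}^k\big(1_{S_t}(L_i)-\sigma(S_t)\big).
\]
The distance in question is $\E F_T(L)$. Let $\lambda=\sqrt{8k\Lambda}$. For fixed $t$, the variable $e^{\lambda F_t(L)}$ is a product of functions of the $L_i$ which are bounded independently of $n$. By item i of Lemma~\ref{frames} and Hoeffding's lemma,
\[
\E\,e^{\lambda F_t(L)}\leq e^{\lambda^2/(8k)}+o(1)\leq2e^\Lambda
\]
for large $n$, uniformly over the set $S_t$. Since $L$ is independent of $Y$ and $P(y'|y,L)\leq1$, it follows that
\[
\E\big[P(Y'|Y)\,e^{\lambda F_T(L)}\big]\leq\sum_{y,y'}P(y)P(y'|y)\,\E\,e^{\lambda F_{(y,y')}(L)}\leq2e^\Lambda.
\]
Jensen's inequality now gives
\[
\lambda\,\E F_T(L)\leq\Lambda+(1+H(Y'|Y))\ln2\leq2\Lambda.
\]
Hence $\E F_T(L)\leq\sqrt{\Lambda/(2k)}\leq1/\Lambda$. The same argument applies to $(T,M_I)$.

\underline{Step 2}: Consider the affine lines $W_1=Y+L_I$ and $W=Y+M_I$. The variable $Y$ is uniform on $W_1$ given $W_1$, and also given $(X,W_1)$. Likewise it is uniform on $W$ given $(Z,W)$.

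By Step 1, the distributions of $(T,W_1)$ and $(T,W)$ are within $2/\Lambda$ of each other. A maximal coupling conditional on $T$ therefore yields a variable $W_2$ such that $(T,W_2)$ has the same distribution as $(T,W_1)$ and $P(W_2\neq W)\leq2/\Lambda$. Since $H(Y|X,W_1)=H(Y|W_1)$, Lemma~\ref{witness} bounds the cost below by $H(Y|Z,W_2)$. Let $E$ be the indicator of $\{W_2\neq W\}$. Then
\begin{align*}
H(Y|Z,W_2)&\geq P(E=0)\,H(Y|Z,W,E=0)\\
&\geq H(Y|Z,W,E)-P(E=1)\log q\\
&\geq(\log q-1)-2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In the upper bounds we use $\eps\leq\delta$, which holds by Proposition~\ref{basic}.

\underline{Item 1}: The upper bound follows from Proposition~\ref{tv}. The lower bound is Proposition~\ref{lists} with $s=2$ and $\eta=\min\{1,\sqrt{(m-1)\delta}\}$.

\underline{Item 2}: Item ii of Proposition~\ref{upper} with $\theta=\delta\log m$ gives
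\[
\Delta_0^*\leq2+g(2m\delta\log m)\leq\log(1+m\delta)+\log\log m+5,
\]
and item iii gives $\Delta_0^*\leq\frac12\log m+\frac12$.

For the lower bound put $b=\min\{m\delta/(2\log m),\sqrt{m/2}\}$. We claim that $\Delta_0^*\geq\log b-1$, which is trivial if $b<2$. Otherwise let $s=\lfloor b\rfloor$, and use Bertrand's postulate to choose a prime $q$ with $m/(2s)<q\leq m/s$. Then $s\leq q$, $sq\leq m$ and $(\log s)/q\leq\delta$, so the claim follows from Proposition~\ref{lines}. Therefore
\[
\Delta_0^*\geq\min\{\log(m\delta),\tfrac12\log m\}-\log\log m-2.
\]
If $m\delta\geq1$ this suffices, because $\log(1+m\delta)\leq\log(m\delta)+1$. If $m\delta<1$, the required lower bound is negative.

\underline{Item 3}: Item i of Proposition~\ref{upper} with $\theta=\delta$ gives
\[
\Delta^*\leq4+g(4m\delta)\leq\log(1+m\delta)+8.
\]
If $m\delta\leq1$, the choice $\theta=\sqrt{\delta/m}$ gives $\Delta^*\leq2g(\sqrt{m\delta})+g(4\sqrt{m\delta})$. Also $\Delta^*\leq\Delta_0^*\leq\frac12\log m+\frac12$.

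For the lower bound apply Proposition~\ref{lists} with $\eta=1$ and $s=\lfloor\sqrt{(m-1)\delta}\rfloor+1$. The defect is at most $\delta$, and $\log s-1\geq\frac12\log(m\delta)-\frac32$.

\underline{Item 4}: The upper bound is contained in item 3. For large $t$, choose a prime $q$ with
\[
\frac{t}{8(\log t)^7}<q\leq\frac{t}{4(\log t)^7}.
\]
Then $\Lambda\leq\log t$, so $4\Lambda^7q\leq t$. By Lemma~\ref{robust}, for all large $n$ we have
\[
\Delta^*(q^n,t/q^n)\geq\log q-3\geq\log t-7\log\log t-6.\qedhere
\]
\end{proof}

For a Markov triangle $(X,Y,Z)$ and any $W$, the inequality of Kaced and Romashchenko \cite{KR} says that
\[
\mathrm{Ing}=\I(Y,W)-\I(Y,W|X)-\I(Y,W|Z)-\I(X,Z)
\]
is at most zero. We can now say how this degrades with the defect.

\begin{corollary}
Let $m\geq2$ and $0<\delta\leq1$. The supremum of $\mathrm{Ing}$, over all $W$ and all Markov chains $(X,Y,Z)$ with $|\VY|\leq m$ and defect at most $\delta$, lies between $\frac12\log(m\delta)-\frac52$ and $\Delta^*(m,\delta)$. In particular, it tends to zero with $m\delta$, and for fixed $\delta$ it equals $\frac12\log m+O(1)$.
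\end{corollary}

\begin{proof}
By item i of Proposition~\ref{basic},
\[
\mathrm{Ing}=H(Y|X,W)+H(Y|Z,W)-H(Y|W)-\delta(X,Y,Z).
\]
Any repair can be defined jointly with $W$, by making the two independent given $(X,Y,Z)$. The upper bound then follows from Lemma~\ref{witness} with $W_1=W_2=W$. The lower bound follows from item iii of Proposition~\ref{lists}, with $s$ chosen as in the proof of item 3. The supremum is non-negative, as constant variables show, so the last assertions follow from Theorem~\ref{main}.
\end{proof}

\begin{remark}
Suppose $m=\lceil2^{nR}\rceil$ and $\delta=2^{-nE}$ with $R,E>0$. By item 2 of Theorem~\ref{main}, $\Delta_0^*/n$ tends to $R/2$ for $E\leq R/2$, to $R-E$ for $R/2\leq E\leq R$, and to $0$ for $E\geq R$. Thus, to first order in the worst case, an exponentially small defect brings no saving until its exponent exceeds half the rate. For $\Delta^*/n$ with $E<R$, item 3 places all limit points between $(R-E)/2$ and $\min\{R-E,R/2\}$. Lemma~\ref{robust} does not close this gap, because it requires the alphabet to be very large compared with $m\delta$.
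\end{remark}

\addcontentsline{toc}{section}{\numberline{}Bibliography}
\end{document}
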